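\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
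\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gact}{g^{\mathrm{act}}}
\newcommand{\gsig}{g^{\mathrm{sig}}}

\title{Minimax-Optimal Reinforcement Learning under the Surprise Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The surprise bound is a distribution-dependent complexity measure for reinforcement
learning with general value function approximation. For a Bellman-complete class with
surprise bound $L$, Zhu, Wang and Lee (2023) proved the regret bound
$\widetilde O(LDH^{3/2}\sqrt T)$. Here $H$ is the horizon, $T=HK$ is the number of steps
in $K$ episodes, and $D$ bounds the log-covering numbers of the class and of the
state-action space. We show that the minimax regret of this problem is
\[
\Theta\Big(\min\Big\{T,\ \sqrt{L\cdot\min\{L,H\}\cdot D\cdot HT}\Big\}\Big).
\]
The upper and lower bounds agree up to an absolute constant whenever $H\ge2$, $L\ge24$
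and $D\ge100\ln T$. The upper bound is attained by greedy least-squares value iteration.
It uses no exploration bonus, needs neither the value of $L$ nor a cover of the
state-action space, and solves $O(H\log\log K)$ unweighted regression problems. When the
total reward is at most one, its regret is $O(L\sqrt{DK})$, with no explicit dependence
on the horizon. If completeness holds only up to an error $\zeta$, the regret grows by
$O(\sqrt L\,\zeta T)$, and this term is optimal as well.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large state space relies on a class $\F$ of functions
that approximate action values. A basic theoretical task is to find conditions on $\F$
under which regression over $\F$ is enough to learn a good policy, and to determine the
regret that each condition allows. Many guarantees use the eluder dimension
\citep{wang2020,agarwal2023}, which is a worst case over sequences of state-action pairs.
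The \emph{surprise bound} of \citet{foster2018} is a distributional alternative. It is
the largest ratio between the squared difference of two functions of $\F$ at a single
point and their mean squared difference under a policy.

\citet{zhu2023} brought the surprise bound to episodic RL. With surprise bound $L$ and
log-covering numbers at most $D$, their optimistic variant of least-squares value
iteration (LSVI) has regret $\widetilde O(LDH^{3/2}\sqrt T)$ for large $T$. It solves
$O(H\log K)$ empirical risk minimization (ERM) problems, and it computes exploration
bonuses from a subsample of the data whose size is set using $L$. They give no lower
bound.

Later work improves parts of this guarantee. The surprise bound controls the sequential
extrapolation coefficient of \citet{xie2023} up to a logarithm, so their analysis yields
regret $\widetilde O(H^{3/2}\sqrt{LDT})$, for an algorithm that is not known to be
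efficient. For linear classes with diverse features, \citet{civitavecchia2025} show that
LSVI needs no bonus, with regret $O(H^3\sqrt{dK/\lambda_0})$ in dimension $d$ and with
diversity parameter $\lambda_0$. To our knowledge, the optimal dependence on $L$ and $H$
has not been identified.

This paper determines the minimax regret in the setting of \citet{zhu2023}. The results
are as follows.
\begin{itemize}
\item Greedy LSVI has regret $O(\sqrt{L\min\{L,H\}DHT})$ for every $K$
(Theorem~\ref{thm:main}). Apart from logarithms, this is smaller than the bound of
\citet{zhu2023} by a factor $\sqrt{DH\max\{L,H\}}$, and smaller than the bound obtained
from \citet{xie2023} by a factor $H/\sqrt{\min\{L,H\}}\ge\sqrt H$. The assumptions are
weaker than those of \citet{zhu2023}, and $O(H\log\log K)$ ERM problems suffice.
\item No algorithm improves on this by more than an absolute constant, even under all the
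assumptions of \citet{zhu2023} (Theorem~\ref{thm:lower}). Thus the optimal regret grows
linearly in $L$ up to $L=H$, and as $\sqrt L$ beyond that point.
\item A misspecification error $\zeta$ costs $\Theta(\sqrt L\,\zeta T)$, and the
algorithm does not need to know $\zeta$ (Theorem~\ref{thm:mis}). The corresponding term
of \citet{zhu2023} is $HT\sqrt{L\zeta\log T}$.
\end{itemize}

\subsection{Related work}

\paragraph{Tabular reinforcement learning.}
Sharp horizon dependence in tabular problems comes from bounding the total variance of
the value function along a trajectory \citep{azar2013,azar2017}. For time-homogeneous
transitions and bounded total reward, this leads to regret with little or no dependence
on $H$ \citep{zhang2021,zhou2026}. We borrow from \citet{zhang2021} the device of
controlling the fluctuations of a squared value function by the variance of the function
itself. Our hard instances extend the standard construction with a good and a bad
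absorbing state \citep{lattimore2014,dann2015}.

\paragraph{Bandits.}
\citet{foster2018} analyze confidence-based contextual bandit algorithms under the
surprise bound. Greedy play is known to suffice when contexts are diverse
\citep{bastani2021}. Schedules with $O(\log\log K)$ epochs appear in \citet{cesa2013}
and are used to save oracle calls by \citet{simchi2022} and \citet{hu2026}; ours is a
small variation on them. \citet{jia2024} show that with a general class and many actions,
the benefit of low variance is limited by the complexity of the class. Our lower bound
has a similar cause. Hiding one good action among many in order to amplify
misspecification is an idea of \citet{du2020} and \citet{lattimore2020}.

\paragraph{Reinforcement learning with function approximation.}
The regression step we use is fitted $Q$-iteration \citep{ernst2005}. Its greedy online
use is studied for linear classes by \citet{civitavecchia2025} and
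\citet{saravanan2026}. Variance-weighted regression gives near-optimal regret in
time-inhomogeneous linear MDPs and extends to classes of small generalized eluder
dimension \citep{he2023,agarwal2023}. For time-homogeneous linear MDPs with total reward
at most one, \citet{zhang2024} obtain regret $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$ with
an inefficient algorithm, and \citet{zhao2026} list efficient horizon-free learning as
open. \citet{zhang2024} identify an obstacle that we also face: when data are shared
between steps, the value function of one step is evaluated on transitions from all the
others. They overcome it through the linear structure. Our Lemma~\ref{lem:variance}
averages over the steps instead and applies to any class.

For offline discounted problems, \citet{xi2026} show that independent transitions require
a sample size quadratic in the effective horizon, while a generative model permits a
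linear one. They use a total variance inequality with a Bellman residual term, of which
Lemma~\ref{lem:variance} is an empirical, nonstationary counterpart. Their lower bound,
like ours, combines states with slow and fast exits. They hide the exit rates from an
offline learner. In our construction the rates are known, the learner is online, and the
difficulty comes from placing all the accessible information in rare, fast states.

\section{Preliminaries}

We work with a time-homogeneous episodic Markov decision process (MDP)
$\M=(\S,\A,H,P,r,\mu)$. The state space $\S$ is countable, the action space $\A$ is
finite, $P(\cdot|s,a)$ is the transition kernel, $r:\S\times\A\to[0,1]$ is the reward,
and $\mu$ is the initial distribution. Write $[n]=\{1,\dots,n\}$. An episode of a policy
$\pi=\{\pi_h\}_{h\in[H]}$ starts at $s_1\sim\mu$. At each step $h\in[H]$ the agent takes
$a_h\sim\pi_h(s_h)$, receives $r_h=r(s_h,a_h)$ and observes
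$s_{h+1}\sim P(\cdot|s_h,a_h)$.

Let $V_h^\pi(s)=\E_\pi[\sum_{t=h}^Hr_t\mid s_h=s]$, and for $V:\S\to\mathbb R$ let
$PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The optimal values satisfy
\[
V_{H+1}^*=0,\qquad Q_h^*=r+PV_{h+1}^*,\qquad V_h^*(s)=\max_aQ_h^*(s,a).
\]
The agent plays a known number $K$ of episodes, choosing the policy $\pi^k$ of episode
$k$ from the earlier data. We put $T=HK$ and
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\paragraph{Value scale.}
The agent is given a number $R\in[1,H]$ such that $V_h^*(s)\le R$ for all $h$ and $s$.
The choice $R=H$ is always valid and gives the setting of \citet{zhu2023}. The choice
$R=1$ covers MDPs whose total reward from every state is at most one.

\paragraph{Additional notation.}
We write $\|\cdot\|_\infty$ for the supremum norm. The symbols $O,\Omega,\Theta$ and
$\lesssim$ hide absolute constants only, and $\widetilde O$ also hides logarithms.

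\section{Algorithm}

We state the assumptions, compare them with the earlier ones, and then describe the
algorithm.

\subsection{Assumptions}

The agent receives a class $\F\subseteq\{f:\S\times\A\to[0,R+1]\}$. For $f\in\F$ define
\[
V_f(s)=\min\big\{R,\ \max_af(s,a)\big\},\qquad\text{and let}\qquad
\V=\{V_f:f\in\F\}\cup\{0\}.
\]

\begin{assumption}[Bellman completeness]\label{as:complete}
For every $V\in\V$, we have $r+PV\in\F$.
\end{assumption}

\citet{zhu2023} require $r+PV\in\F$ for \emph{all} $V:\S\to[0,R]$, because their value
functions contain bonuses. We call that condition \emph{strong completeness}.

\begin{assumption}[Bounded covering number]\label{as:cover}
There is a finite set $\C\subseteq\F$ such that every $f\in\F$ is within $R/(HT)$ of an
element of $\C$ in the supremum norm. We write $N=\N(\F,R/(HT))$ for the smallest size of
such a set.
\end{assumption}

For $R=H$ the covering scale is $1/T$. Unlike \citet{zhu2023}, we assume nothing about
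covers of $\S\times\A$.

\paragraph{Surprise bound.}
The upper bound uses only an averaged form of the surprise bound.

\begin{definition}[Surprise bounds]\label{def:surprise}
The surprise bound $L_1$ is the least number in $[1,\infty]$ such that
\[
\|f-f'\|_\infty^2\le L_1\,\E_\pi\big[(f-f')^2(s_h,a_h)\big]
\]
for all $f,f'\in\F$, all $h\in[H]$ and all policies $\pi$. The averaged surprise bound
$\bar L$ is the least number in $[1,\infty]$ such that
\[
\|f-f'\|_\infty^2\le\bar L\cdot\frac1H\sum_{h=1}^H\E_\pi\big[(f-f')^2(s_h,a_h)\big]
\]
for all $f,f'\in\F$ and all deterministic policies $\pi$.
\end{definition}

The quantity $L_1$ is the one used by \citet{zhu2023}, and clearly $\bar L\le L_1$. Both
conditions are strong, since they make the data of every policy informative about every
function. For example, both numbers are infinite for the full tabular class with at least
two actions, because a deterministic policy can avoid an action altogether.

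\subsection{Algorithm}

Algorithm~\ref{alg:main} runs one policy in each epoch. It then passes the data of that
epoch to Algorithm~\ref{alg:lsvi}, which returns the next policy. We assume that the
minimum in each ERM problem is attained. Ties are broken by a fixed rule.

\begin{algorithm}[htbp]
\caption{Greedy LSVI with a doubly exponential epoch schedule}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} function class $\F$, value scale $R$, number of episodes $K$
\STATE Compute $M$ and $\tau_0,\dots,\tau_M$ from \eqref{eq:schedule}, and let $\pi^{(1)}$
be any deterministic policy
\FOR{epoch $m=1,\dots,M$}
\STATE Run $\pi^{(m)}$ in episodes $\tau_{m-1}+1,\dots,\tau_m$
\STATE $\D^m\gets$ the multiset
$\{(s_t^k,a_t^k,r_t^k,s_{t+1}^k):t\in[H],\ \tau_{m-1}<k\le\tau_m\}$
\STATE If $m<M$, set $\pi^{(m+1)}\gets\texttt{Pooled-LSVI}(\F,R,\D^m)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

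\begin{algorithm}[htbp]
\caption{$\texttt{Pooled-LSVI}(\F,R,\D)$}\label{alg:lsvi}
\begin{algorithmic}[1]
\STATE $V_{H+1}\gets0$
\FOR{$h=H,H-1,\dots,1$}
\STATE $f_h\gets\arg\min_{f\in\F}\sum_{(s,a,r,s')\in\D}\big(f(s,a)-r-V_{h+1}(s')\big)^2$
\STATE $V_h\gets V_{f_h}$ and $\hat\pi_h(\cdot)\gets\arg\max_af_h(\cdot,a)$
\ENDFOR
\STATE \textbf{Output:} $\hat\pi=\{\hat\pi_h\}_{h\in[H]}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Epoch schedule}

For $j\ge0$ let $x_j=2^j+2j-1$, and define
\begin{equation}\label{eq:schedule}
M=\min\{j:2^{x_j}>K\},\qquad y_m=K2^{-x_{M-m}},\qquad\tau_m=\lfloor y_m\rfloor
\quad(0\le m\le M).
\end{equation}
Then $\tau_0=0$, $\tau_M=K$ and $M\le\lceil\log_2\log_2(4K)\rceil$. The term $2^j$ in
$x_j$ keeps the number of epochs doubly logarithmic. The term $2j$ makes the regret
bounds of the epochs decay geometrically as one moves back from the last epoch, so no
factor $M$ appears in their sum.

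\subsubsection{Pooled regression}

Since $P$ does not depend on the step, each of the $H$ regressions uses the transitions
from all $H$ steps, as in \citet{zhu2023}. All transitions have the same weight.
Variances appear only in the analysis, and the algorithm does not depend on the surprise
bound, the covering number or a confidence level.

\section{Theoretical results}

Our main theorem is the following upper bound. Its proof is in
Appendices~\ref{app:regression} and~\ref{app:main}.

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumptions~\ref{as:complete} and~\ref{as:cover} hold and that
$\bar L\le L$. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(K)=O\Big(R\sqrt{L\cdot\min\{L,H\}\cdot K\cdot\iota}\Big),
\qquad\text{where }\iota=\ln(2N/\delta).
\]
It solves at most $H\lceil\log_2\log_2(4K)\rceil$ ERM problems. In particular, under the
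assumptions of \citet[Theorem~1]{zhu2023}, its regret is
\[
O\Big(\sqrt{L_1\cdot\min\{L_1,H\}\cdot HT\cdot\ln\big(2\N(\F,1/T)/\delta\big)}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Rescale so that $R=1$ and ignore the rounding to $\C$. Consider an epoch of $n$ episodes.
Put $\kappa\approx\sqrt{\iota/n}$, $e_h=\|f_h-r-PV_{h+1}\|_\infty$ and $E=\sum_he_h$.
\begin{itemize}
\item \textbf{Step 1: Two bounds on one regression.} The surprise bound converts
empirical error into uniform error. Since each regression has $nH$ samples, this gives
$e_h\lesssim\kappa\sqrt{L/H}$. It also gives $e_h\lesssim L\kappa(v_h+1/H)$, where $v_h$
is the conditional variance of $V_{h+1}(s')$, averaged over the pooled data
(Lemma~\ref{lem:single}).
\item \textbf{Step 2: Total variance over all shifts.} The quantity $v_h$ involves
$V_{h+1}$ at transitions from every step $t$, whereas the usual total variance argument
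covers only $t=h$. Because rewards are nonnegative, $PV_{h+1}(s,a)\le V_h(s)+e_h$ for
\emph{every} action. Hence, for every shift $j$, the sequence $V_{t+j}(s_t)$ is nearly a
supermartingale, whichever policy collected the data. Summing over the $2H-1$ shifts
gives $\sum_hv_h\lesssim1+E$ (Lemma~\ref{lem:variance}).
\item \textbf{Step 3: Summing the errors.} The first bound of Step 1 gives
$E\lesssim\kappa\sqrt{LH}$. The second gives $E\lesssim L\kappa(1+E)$, and so
$E\lesssim L\kappa$ when $L\kappa$ is small. The next policy loses at most $2E$ per
episode, and it remains to sum over the epochs.\qedhere
\end{itemize}
\end{proof}

The factor $\min\{L,H\}$ cannot be removed by weighting the regression, by exploring, or
by any other method. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $H\ge2$, $K\ge1$, $R\in[1,H]$, $L\ge24$ and $D\ge100\ln T$. There are finite sets $\S$
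and $\A$ with $\ln|\S\times\A|\le D$, a class $\F$ with $\ln N\le D$, and a finite family
of MDPs with common $r$ and $\mu$, such that the following hold.
\begin{enumerate}
\item In every MDP of the family, the total reward of every trajectory is at most $R$,
strong completeness holds, and $L_1\le L$.
\item Every algorithm, even one that knows the family, satisfies on some MDP of the
family
\[
\E[\Reg(K)]\ge2^{-15}R\min\Big\{K,\ \sqrt{L\cdot\min\{L,H\}\cdot K\cdot D}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
At a frequently visited state, one of exponentially many actions raises the chance of
reaching a good absorbing state by $\Delta$. Missing this action costs about $RH\Delta$
per episode, and there are too many actions to try. To keep the surprise bound below $L$,
the name of the action is also encoded in the transitions from other states, as a signal
of mean square about $\Delta^2/L$. These states are visited only a fraction
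$1/\min\{L,H\}$ of the time. They can therefore have transition variance about
$\min\{L,H\}/H$ without shortening the time to absorption. An episode then provides about
$H^2\Delta^2/(L\min\{L,H\})$ nats of information, while about $D$ nats are needed.
\end{proof}

\begin{remark}
The regret never exceeds $RK$. Theorem~\ref{thm:main} with $\delta=1/T$ therefore matches
Theorem~\ref{thm:lower} in expectation, up to an absolute constant. The choice $R=H$
gives the rate in the abstract. The condition on $D$ is mild: under strong completeness,
$\F$ contains $r+v$ for every constant $v\in[0,R]$, so $N\ge HT/2\ge T$ in any case.
\end{remark}

We now specialize Theorem~\ref{thm:main}. The lower bound is a worst case over function
classes, and we do not claim optimality for the two linear classes below.

\paragraph{Bounded total reward.}
For $R=1$ the regret is $O(L\sqrt{K\iota})$. The horizon enters this bound only through
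the scale at which $\F$ is covered.

\paragraph{Linear settings.}
Let $\F$ be a complete class of functions $w^\top\phi$ on $d$ features, with
$\|\phi\|_2\le1$ and $\|w\|_2\le2H\sqrt d$. Suppose that the matrices
$\E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$ have smallest eigenvalue at least $\lambda_0$
for all $\pi$ and $h$. Then $L_1\le1/\lambda_0$ \citep[Proposition~3.1]{zhu2023} and
$\ln N=\widetilde O(d)$, so the regret is at most
$\widetilde O(H^{3/2}\sqrt{dK/\lambda_0})$. For $\lambda_0=\Omega(1/d)$ it is
$\widetilde O(d\sqrt{\min\{d,H\}HT})$, compared with $\widetilde O(d^2H^{3/2}\sqrt T)$ in
\citet{zhu2023}. If also $R=1$, it is $\widetilde O(d^{3/2}\sqrt K)$. Because of the
eigenvalue condition, this does not settle the open problem for general linear MDPs.

\paragraph{Sparse linear settings.}
Now let $\|\phi\|_\infty\le1$, $\|w\|_\infty\le2H\sqrt d$ and $\|w\|_0\le2s$. Suppose that
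the same matrices have restricted eigenvalue $\Omega(1)$ on $4s$-sparse vectors. Then
$L_1=O(s)$ by the same proposition, and $\ln N=\widetilde O(s)$. The regret is
$\widetilde O(s\sqrt{\min\{s,H\}HT})$. \citet{zhu2023} obtain
$\widetilde O(s^2H^{3/2}\sqrt T)$ under the further assumption that every feature vector
is $s$-sparse. Our bound allows dense features.

\section{Model Misspecification}

The same algorithm can be used when the Bellman backups lie only close to $\F$.

\begin{assumption}[Model misspecification]\label{as:mis}
There is $\zeta\ge0$ such that, for every $V\in\V$, some $f\in\F$ satisfies
$\|f-r-PV\|_\infty\le\zeta$.
\end{assumption}

\begin{theorem}[Optimal dependence on misspecification]\label{thm:mis}\leavevmode
\begin{enumerate}
\item Suppose that Assumptions~\ref{as:cover} and~\ref{as:mis} hold and that
$\bar L\le L$. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least
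$1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(K)=O\Big(R\sqrt{L\cdot\min\{L,H\}\cdot K\cdot\ln(2N/\delta)}+\sqrt L\,\zeta T\Big).
\]
\item Let $H,K,R,L,D$ be as in Theorem~\ref{thm:lower}, and let $\zeta>0$. There are a
class $\F$ and a finite family of MDPs with total reward at most $R$, $L_1\le L$ and
$\max\{\ln N,\ln|\S\times\A|\}\le D$, in which the condition of Assumption~\ref{as:mis}
holds for all $V:\S\to[0,R]$, such that every algorithm satisfies
\[
\E[\Reg(K)]\ge2^{-15}\min\big\{RK,\ \sqrt L\,\zeta T\big\}
\]
on some MDP of the family.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mis}. The instances of Theorem~\ref{thm:lower} also
satisfy Assumption~\ref{as:mis}. In the parameter range of that theorem, the minimax
expected regret is therefore
\[
\Theta\Big(\min\Big\{RK,\ R\sqrt{L\min\{L,H\}KD}+\sqrt L\,\zeta T\Big\}\Big).
\]

\section{Conclusion}

We have determined, up to an absolute constant, the minimax regret of episodic RL under
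the surprise bound, with and without misspecification. Greedy LSVI with unweighted
regression attains it. Our hard instances have exponentially many actions, and we do not
know the optimal rate when the number of actions is small. The question of
\citet{zhu2023}, whether a bounded disagreement coefficient can replace the surprise
bound outside block MDPs, is not addressed here.

\newpage
\appendix

\section{Analysis of the pooled regression}\label{app:regression}

This section proves the following guarantee for Algorithm~\ref{alg:lsvi}. We allow
$\zeta\ge0$ throughout, since Assumption~\ref{as:complete} is the case $\zeta=0$ of
Assumption~\ref{as:mis}. Write $\Lambda=\sqrt{L\min\{L,H\}}$.

\begin{proposition}\label{prop:epoch}
Suppose that Assumptions~\ref{as:cover} and~\ref{as:mis} hold and that $\bar L\le L$. Let
$\D$ consist of the transitions of $n$ independent episodes of a fixed deterministic
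policy, where $1\le n\le K$. Let $\delta\in(0,1)$ and $\ell=\ln(7N^3/\delta)$. With
probability at least $1-\delta$, the output $\hat\pi$ of Algorithm~\ref{alg:lsvi}
satisfies
\[
\|V_1^*-V_1^{\hat\pi}\|_\infty\le248R\Lambda\sqrt{\ell/n}+20H\sqrt L\,\zeta.
\]
\end{proposition}

For the rest of the section, divide the rewards, the functions in $\F$, all value
functions and $\zeta$ by $R$. This changes neither $\hat\pi$ nor $\bar L$. Rewards remain
nonnegative, functions in $\F$ take values in $[0,2]$, and $V_h^*$ and the functions in
$\V$ take values in $[0,1]$. Fix a cover $\C$ of size $N$. Its scale is now
$\varepsilon=1/(H^2K)$.

Put $\kappa=\sqrt{\ell/n}$. If $\Lambda\kappa>1/64$, the proposition holds because its
left side is at most $1$. We may therefore assume $\Lambda\kappa\le1/64$. Since
$1\le\sqrt L\le\Lambda$, $\ell\ge1$ and $n\le K$, we have
\begin{equation}\label{eq:small}
\kappa\le1/64,\qquad n\ge8L\ell,\qquad\sqrt\varepsilon\le\kappa/H.
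\end{equation}

For a function $\varphi$ of a transition $(s,a,s')$, write
\[
\Eh[\varphi]=\frac1{nH}\sum_{k=1}^n\sum_{t=1}^H\varphi(s_t^k,a_t^k,s_{t+1}^k).
\]
For $U:\S\to[0,1]$, define the noise and its conditional variance by
\[
\xi_U(s,a,s')=U(s')-PU(s,a),\qquad\sigma_U^2(s,a)=P(U^2)(s,a)-(PU(s,a))^2.
\]
Thus $|\xi_U|\le1$ and $\sigma_U^2\le1/4$. Finally, define the finite sets
\[
\G=\{f-f':f,f'\in\C\},\qquad\U=\{V_f:f\in\C\}\cup\{0\}.
\]

\subsection{Concentration}

We use a standard form of Freedman's inequality; see \citet{beygelzimer2011}.

\begin{lemma}\label{lem:freedman}
Let $X_1,\dots,X_J$ be martingale differences, and let $\E_{i-1}$ denote the conditional
expectation given the past. Fix $\theta>0$ such that $\theta|X_i|\le1$ for all $i$. With
probability at least $1-e^{-\ell}$,
\[
\sum_iX_i\le\theta\sum_i\E_{i-1}[X_i^2]+\ell/\theta.
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
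$\E_{i-1}[e^{\theta X_i}]\le\exp(\theta^2\E_{i-1}[X_i^2])$. Hence
$\exp(\theta\sum_iX_i-\theta^2\sum_i\E_{i-1}[X_i^2])$ has mean at most $1$. Markov's
inequality gives the claim.
\end{proof}

\begin{lemma}[Good event]\label{lem:event}
With probability at least $1-\delta$, the following hold for all $g\in\G$ and $U\in\U$,
where $W=1-U$:
\begin{align}
\|g\|_\infty^2&\le2L\,\Eh[g^2],\label{eq:iso}\\
\Eh[g\xi_U]&\le\tfrac18\Eh[g^2]+2\kappa^2/H,\label{eq:mult1}\\
\Eh[g\xi_U]&\le\kappa\|g\|_\infty\big(\Eh[\sigma_U^2]+1/H\big),\label{eq:mult2}\\
\Eh\big[P(W^2)(s,a)-W(s')^2\big]&\le\tfrac12\Eh[\sigma_U^2]+8\kappa^2/H.\label{eq:square}
\end{align}
\end{lemma}

\begin{proof}
There are at most $N^2+2N^2(N+1)+(N+1)\le7N^3$ inequalities, so it suffices to show that
each fails with probability at most $e^{-\ell}$. The first three are trivial for $g=0$,
so let $g\ne0$.

For \eqref{eq:iso}, consider $Y_k=\sum_tg(s_t^k,a_t^k)^2/(H\|g\|_\infty^2)$ for
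$k\in[n]$. These variables are independent, identically distributed and lie in $[0,1]$.
By Definition~\ref{def:surprise}, their mean is at least $1/L$. By the multiplicative
Chernoff bound, their average is below half its mean with probability at most
$e^{-n/(8L)}$. This is at most $e^{-\ell}$ by \eqref{eq:small}.

For the other three, order the $nH$ transitions chronologically. The past of a transition
consists of everything up to and including its state-action pair. We apply
Lemma~\ref{lem:freedman}, divide by $nH$, and use $\ell/(nH)=\kappa^2/H$.
\begin{itemize}
\item For \eqref{eq:mult1}, take $X=g\xi_U$ and $\theta=1/2$. Here $|X|\le2$, and the
conditional variance is $g^2\sigma_U^2\le g^2/4$.
\item For \eqref{eq:mult2}, take the same $X$ and $\theta=\kappa/\|g\|_\infty$. Here
$\theta|X|\le\kappa\le1$, and the conditional variance is at most
$\|g\|_\infty^2\sigma_U^2$.
\item For \eqref{eq:square}, take $X=P(W^2)(s,a)-W(s')^2$ and $\theta=1/8$. Here
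$|X|\le1$. The map $u\mapsto(1-u)^2$ is $2$-Lipschitz on $[0,1]$, so the conditional
variance is at most $4\sigma_U^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:lsvi}}

The rest of the argument is deterministic on the event of Lemma~\ref{lem:event}. Let
$f_h$ and $V_h$ be the functions computed by the algorithm. Choose $\tilde f_h\in\C$
within $\varepsilon$ of $f_h$, and put $U_h=V_{\tilde f_h}$ for $h\in[H]$ and
$U_{H+1}=0$. Then $U_h\in\U$ and $\|U_h-V_h\|_\infty\le\varepsilon$ for all $h\in[H+1]$.
Define
\[
e_h=\|f_h-r-PV_{h+1}\|_\infty,\qquad E=\sum_{h=1}^He_h,\qquad
v_h=\Eh[\sigma_{U_{h+1}}^2].
\]

\begin{lemma}[Error of one regression]\label{lem:single}
On the event of Lemma~\ref{lem:event}, for every $h\in[H]$,
\[
e_h\le\min\Big\{6\kappa\sqrt{L/H},\ 8L\kappa\,(v_h+1/H)\Big\}
+14\sqrt L\,\kappa/H+5\sqrt L\,\zeta.
\]
\end{lemma}

\begin{proof}
Write $V=V_{h+1}$ and $U=U_{h+1}$. Choose $\bar f\in\F$ with
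$\|\bar f-r-PV\|_\infty\le\zeta$, and put $g=f_h-\bar f$. The regression target is
$r+PV+\xi_V$. Since the empirical loss of $f_h$ is at most that of $\bar f$,
\[
\Eh[g^2]\le2\Eh\big[g\,(r+PV+\xi_V-\bar f)\big]
\le2\Eh[g\xi_V]+\tfrac12\Eh[g^2]+2\zeta^2.
\]
Hence $\Eh[g^2]\le4\Eh[g\xi_V]+4\zeta^2$.

Rounding $f_h$ and $\bar f$ to $\C$ gives $\tilde g\in\G$ with
$\|g-\tilde g\|_\infty\le2\varepsilon$. We have $|g|,|\tilde g|\le2$ and
$|\xi_V-\xi_U|\le2\varepsilon$. So, pointwise, $|g^2-\tilde g^2|\le8\varepsilon$ and
$|g\xi_V-\tilde g\xi_U|\le6\varepsilon$. It follows that
\begin{equation}\label{eq:basic}
\Eh[\tilde g^2]\le4\Eh[\tilde g\xi_U]+\omega^2,
\qquad\text{where }\omega=\sqrt{4\zeta^2+32\varepsilon}\le2\zeta+6\sqrt\varepsilon.
\end{equation}

Let $b=\|\tilde g\|_\infty$. By \eqref{eq:basic} and \eqref{eq:mult1},
$\Eh[\tilde g^2]\le16\kappa^2/H+2\omega^2$. With \eqref{eq:iso}, this gives
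\[
b\le6\kappa\sqrt{L/H}+2\sqrt L\,\omega.
\]
By \eqref{eq:iso}, \eqref{eq:basic} and \eqref{eq:mult2}, we also have
$b^2\le8L\kappa(v_h+1/H)\,b+2L\omega^2$. Solving this quadratic inequality gives
\[
b\le8L\kappa\,(v_h+1/H)+2\sqrt L\,\omega.
\]
Finally, $e_h\le b+2\varepsilon+\zeta$, and by \eqref{eq:small},
\[
2\sqrt L\,\omega+2\varepsilon+\zeta\le5\sqrt L\,\zeta+14\sqrt{L\varepsilon}
\le5\sqrt L\,\zeta+14\sqrt L\,\kappa/H.\qedhere
\]
\end{proof}

The next lemma bounds the sum of the pooled variances. It needs no relation between the
fitted functions and the policy that collected the data.

\begin{lemma}[Total variance over all shifts]\label{lem:variance}
On the event of Lemma~\ref{lem:event}, $\sum_{h=1}^Hv_h\le5+4E$.
\end{lemma}

\begin{proof}
Since $r\ge0$ and $V_{h+1}\le1$, every pair $(s,a)$ satisfies
\[
PV_{h+1}(s,a)\le\min\{1,\ f_h(s,a)+e_h\}\le V_h(s)+e_h.
\]
Put $W_h=1-U_h$ and $\gamma_h=e_h+2\varepsilon$. Then
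$PW_{h+1}(s,a)\ge W_h(s)-\gamma_h$. Both $PW_{h+1}(s,a)$ and $W_h(s)$ lie in $[0,1]$, so
$(PW_{h+1}(s,a))^2\ge W_h(s)^2-2\gamma_h$. Consequently, for every transition $(s,a,s')$,
\[
\sigma_{U_{h+1}}^2(s,a)\le\big[P(W_{h+1}^2)(s,a)-W_{h+1}(s')^2\big]
+\big[W_{h+1}(s')^2-W_h(s)^2\big]+2\gamma_h.
\]
Apply $\Eh$, bound the first bracket by \eqref{eq:square}, and sum over $h$. This gives
\[
\frac12\sum_{h=1}^Hv_h\le8\kappa^2+2\sum_{h=1}^H\gamma_h
+\frac1{nH}\sum_{k=1}^n\sum_{h=1}^H\sum_{t=1}^H
\big[W_{h+1}(s_{t+1}^k)^2-W_h(s_t^k)^2\big].
\]
Fix $k$ and split the pairs $(h,t)\in[H]^2$ into the $2H-1$ diagonals on which $h-t$ is
constant. On each diagonal the sum telescopes to a difference of two numbers in $[0,1]$.
The last term is therefore at most $(2H-1)/H\le2$. Thus
\[
\sum_{h=1}^Hv_h\le4+4E+8H\varepsilon+16\kappa^2.
\]
By \eqref{eq:small}, $8H\varepsilon+16\kappa^2\le24\kappa^2\le1$.
\end{proof}

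\begin{lemma}[Error propagation]\label{lem:propagate}
$\|V_1^*-V_1^{\hat\pi}\|_\infty\le2E$.
\end{lemma}

\begin{proof}
Taking a maximum over actions and clipping at $1$ do not increase distances in the
supremum norm, and $V_h^*\le1$. Hence
\[
\|V_h-V_h^*\|_\infty\le\|f_h-Q_h^*\|_\infty\le e_h+\|V_{h+1}-V_{h+1}^*\|_\infty,
\]
so $V_1^*\le V_1+E$. Next, for $a=\hat\pi_h(s)$ we have $V_h(s)\le f_h(s,a)$, and so
\[
V_h(s)-V_h^{\hat\pi}(s)\le e_h+P(V_{h+1}-V_{h+1}^{\hat\pi})(s,a).
\]
By backward induction, $V_1\le V_1^{\hat\pi}+E$. Together these give
$0\le V_1^*-V_1^{\hat\pi}\le2E$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
We work on the event of Lemma~\ref{lem:event}. If $L>H$, then $\Lambda=\sqrt{LH}$.
Summing the first bound of Lemma~\ref{lem:single} over $h$ gives
\[
E\le6\kappa\sqrt{LH}+14\sqrt L\,\kappa+5H\sqrt L\,\zeta
\le20\Lambda\kappa+5H\sqrt L\,\zeta.
\]
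If $L\le H$, then $\Lambda=L$ and $32L\kappa\le1/2$. The second bound of
Lemma~\ref{lem:single} and Lemma~\ref{lem:variance} give
\[
E\le8L\kappa(6+4E)+14\sqrt L\,\kappa+5H\sqrt L\,\zeta
\le\tfrac12E+62\Lambda\kappa+5H\sqrt L\,\zeta.
\]
In both cases $E\le124\Lambda\kappa+10H\sqrt L\,\zeta$. Apply Lemma~\ref{lem:propagate}
and multiply by $R$ to return to the original scale.
\end{proof}

\section{Analysis of the main algorithm}\label{app:main}

Let $n_m=\tau_m-\tau_{m-1}$ be the length of epoch $m$.

\begin{lemma}[Epoch lengths]\label{lem:schedule}
For every $m\in[M]$,
\[
y_m/4\le n_m\le y_m\qquad\text{and}\qquad
y_m/\sqrt{y_{m-1}}\le3\cdot2^{-(M-m)}\sqrt K.
\]
Moreover, $n_1\le3\sqrt K$.
\end{lemma}

\begin{proof}
By the choice of $M$, $y_0<1\le y_1$. Since $x_{j+1}-x_j=2^j+2\ge3$, we have
$y_{m-1}\le y_m/8$. Hence $y_m\ge n_m\ge y_m/2-y_m/8\ge y_m/4$. With $j=M-m$,
\[
y_m/\sqrt{y_{m-1}}=2^{x_{j+1}/2-x_j}\sqrt K=2^{3/2-j}\sqrt K.
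\]
Finally, $n_1\le y_1\le y_1/\sqrt{y_0}\le3\sqrt K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We continue to allow $\zeta\ge0$. Let $\ell=\ln(7N^3/\delta)$, so that
$1\le\ell\le3\iota$. Fix $m\in\{2,\dots,M\}$ and put $j=M-m$. Conditionally on the
history before epoch $m-1$, the dataset $\D^{m-1}$ consists of $n_{m-1}$ independent
episodes of a fixed deterministic policy. Apply Proposition~\ref{prop:epoch} with failure
probability $\delta2^{-j-1}$, whose logarithmic factor is
$\ell+(j+1)\ln2\le(j+2)\ell$. By a union bound, with probability at least $1-\delta$,
\[
\|V_1^*-V_1^{\pi^{(m)}}\|_\infty\le
248R\Lambda\sqrt{\frac{(M-m+2)\ell}{n_{m-1}}}+20H\sqrt L\,\zeta
\qquad\text{for all }m\in\{2,\dots,M\}.
\]
Each episode of the first epoch has regret at most $R$. For $m\ge2$,
Lemma~\ref{lem:schedule} gives
$n_m/\sqrt{n_{m-1}}\le2y_m/\sqrt{y_{m-1}}\le6\cdot2^{-(M-m)}\sqrt K$. Therefore
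\begin{align}
\Reg(K)&\le3R\sqrt K+1488R\Lambda\sqrt{K\ell}\,\sum_{j\ge0}2^{-j}\sqrt{j+2}
+20\sqrt L\,\zeta T\notag\\
&=O\big(R\Lambda\sqrt{K\iota}+\sqrt L\,\zeta T\big).\label{eq:final}
\end{align}
Setting $\zeta=0$ proves the regret bound. The algorithm solves $H(M-1)$ ERM problems.
For the last statement, take $R=H$ and $L=L_1$, and note that strong completeness implies
Assumption~\ref{as:complete}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The construction}

Put $\lambda=L/12\ge2$ and $u=\lfloor D/2\rfloor$. The construction has two parameters,
which satisfy
\begin{equation}\label{eq:params}
\max\{1/\lambda,1/H\}\le\rho\le1/2,\qquad0<\Delta\le1/(32H).
\end{equation}
Let $\eta=(\lambda\rho)^{-1/2}\le1$.

\paragraph{States and actions.}
Let $\X=\{o\}\cup\{-1,1\}^u$ and $\S=\X\cup\{\oplus,\ominus\}$. The actions are the
nonempty subsets of $[u]$, so there are $A=2^u-1$ of them. For an action $i$ and a point
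$x$ of the cube, let $\chi_i(x)=\prod_{j\in i}x_j$. Under the uniform distribution on the
cube, these functions are orthonormal and have mean zero. Since $\ln2\le\ln T\le D/100$,
\begin{equation}\label{eq:many}
\ln(A/T)\ge(D/2-2)\ln2-\ln T\ge0.3D.
\end{equation}

Let $\nu$ be the distribution on $\X$ that gives mass $1-\rho$ to $o$ and spreads mass
$\rho$ uniformly over the cube. The initial state is $\oplus$ with probability $1/4$, is
$\ominus$ with probability $1/4$, and is otherwise drawn from $\nu$. The reward is $R/H$
at $\oplus$ and zero elsewhere. So the total reward of every trajectory is at most $R$.

\paragraph{Transitions.}
The states $\oplus$ and $\ominus$ are absorbing. Let $p(o)=1/(8H)$, and let
$p(x)=1/(8H\rho)$ on the cube. For $g:\X\times\A\to[-1,1]$, the MDP $\M[g]$ has the kernel
\begin{gather*}
P_g(\oplus|x,a)=p(x)+\Delta g(x,a),\qquad P_g(\ominus|x,a)=p(x)-\Delta g(x,a),\\
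P_g(x'|x,a)=(1-2p(x))\,\nu(x')\qquad(x,x'\in\X).
\end{gather*}
This is a valid kernel because $\Delta\le p(x)\le1/8$. For each action $i$, define
\[
\gact_i(x,a)=\one\{x=o,\ a=i\},\qquad
\gsig_i(x,a)=\begin{cases}0&x=o,\\ \eta\chi_i(x)&x\ne o,\end{cases}\qquad
g_i=\gact_i+\gsig_i.
\]
The first term makes $i$ the best action at $o$, and the second encodes $i$ on the cube.
The family of MDPs is $\{\M[g_i]:i\in\A\}$, and the function class is
\[
\F=\{r+P_{g_i}V:\ i\in\A,\ V:\S\to[0,R]\}.
\]
Its members take values in $[0,R+1]$. Strong completeness holds in every $\M[g_i]$ by
definition.

\subsection{Verification of the assumptions}

\begin{lemma}[Covering numbers]\label{lem:cover}
$\ln N\le D$ and $\ln|\S\times\A|\le D$.
\end{lemma}

\begin{proof}
The function $r+P_{g_i}V$ depends on $V$ only through the triple
$(V(\oplus),V(\ominus),\E_\nu V)\in[0,R]^3$. Every triple occurs, and the dependence is
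$1$-Lipschitz in the supremum norms. A grid with $HT$ points in each coordinate gives
$N\le A(HT)^3$. Hence $\ln N\le(D/2)\ln2+6\ln T\le D$. Also
$|\S\times\A|=(2^u+3)(2^u-1)\le2^{D+1}\le e^D$.
\end{proof}

\begin{lemma}[State distribution]\label{lem:states}
There are numbers $\alpha_1,\dots,\alpha_H\in[1/4,1/2]$ such that, in every $\M[g]$, for
every policy and every $h\in[H]$,
\[
\Pr(s_h=x)=\alpha_h\nu(x)\quad(x\in\X),\qquad
\Pr(s_h=\oplus)\ge1/4,\qquad\Pr(s_h=\ominus)\ge1/4.
\]
\end{lemma}

\begin{proof}
The last two claims hold because these states are absorbing. Transitions within $\X$
depend on neither $g$ nor the action. By induction, the first claim holds with
$\alpha_h=\frac12(1-2\E_\nu p)^{h-1}$. Since $\E_\nu p\le1/(4H)$, Bernoulli's inequality
gives $\alpha_h\ge1/4$.
\end{proof}

\begin{lemma}[Surprise bound]\label{lem:surprise}
In every $\M[g]$, the class $\F$ satisfies $L_1\le12\lambda=L$.
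\end{lemma}

\begin{proof}
With $v=\E_\nu V$, for $x\in\X$ we have
\[
(r+P_{g_i}V)(x,a)=v+p(x)\big(V(\oplus)+V(\ominus)-2v\big)
+\Delta\big(V(\oplus)-V(\ominus)\big)g_i(x,a).
\]
Hence every difference $w=f-f'$ of two members of $\F$ has the form
\[
w(\oplus,a)=c_+,\quad w(\ominus,a)=c_-,\quad w(o,a)=c_0+\beta_a,\quad
w(x,a)=c_1+\eta\sum_{i\in\A}\beta_i\chi_i(x)\ \text{ on the cube},
\]
where $\beta\in\mathbb R^{\A}$ has at most two nonzero entries. Put
\[
c_*=\min_a|c_0+\beta_a|,\qquad Z=c_+^2+c_-^2+c_*^2+c_1^2+\|\beta\|_2^2.
\]
Since $\|\beta\|_1\le\sqrt2\|\beta\|_2$ and $\eta\le1$, we have
$|w(o,a)|\le c_*+\sqrt2\|\beta\|_2$, and $|w(x,a)|\le|c_1|+\sqrt2\|\beta\|_2$ on the
cube. By the Cauchy--Schwarz inequality, $\|w\|_\infty^2\le3Z$.

On the other hand, Lemma~\ref{lem:states} and orthonormality give, for every $\pi$ and
$h$,
\[
\E_\pi[w(s_h,a_h)^2]\ge
\tfrac14\big(c_+^2+c_-^2+(1-\rho)c_*^2+\rho c_1^2+\rho\eta^2\|\beta\|_2^2\big)
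\ge\frac Z{4\lambda}.
\]
The last step uses $1-\rho\ge\rho\ge1/\lambda$ and $\rho\eta^2=1/\lambda$.
\end{proof}

\subsection{Lower bound on the regret}

Fix an algorithm, possibly randomized. Let $\PP_g$ and $\E_g$ refer to its entire
interaction with $\M[g]$. Let $B_i$ be the event that it takes action $i$ at state $o$ at
least once. There are $T$ steps in all, so
\begin{equation}\label{eq:count}
\sum_{i\in\A}\PP_0(B_i)\le T.
\end{equation}
If $g$ and $g'$ agree outside the pair $(o,i)$, then each history in the complement of
$B_i$ has the same probability under $\PP_g$ and $\PP_{g'}$. Therefore
\begin{equation}\label{eq:couple}
\PP_{g_i}(B_i)=\PP_{\gsig_i}(B_i),\qquad\PP_{\gact_i}(B_i)=\PP_0(B_i).
\end{equation}

\begin{lemma}[Cost of missing the best action]\label{lem:miss}
Suppose that $g_i'\in\{g_i,\gact_i\}$ for each $i$, and that
$\frac1A\sum_i\PP_{g_i'}(B_i)\le1/16$. Then $\E_{g_i'}[\Reg(K)]\ge\Delta RT/64$ for some
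$i$.
\end{lemma}

\begin{proof}
In $\M[g_i']$ we have $V_{h+1}^*(\oplus)=R(H-h)/H$ and $V_{h+1}^*(\ominus)=0$. So
$V_h^*(o)-Q_h^*(o,a)=\Delta R(H-h)/H$ for every $a\ne i$. By Lemma~\ref{lem:states},
\[
\PP_{g_i'}(s_h^k=o,\ a_h^k\ne i)\ge\alpha_h(1-\rho)-\PP_{g_i'}(B_i)
\ge1/8-\PP_{g_i'}(B_i).
\]
Telescoping the Bellman equations gives
\[
\E_{g_i'}[\Reg(K)]=\sum_{k=1}^K\sum_{h=1}^H
\E_{g_i'}\big[V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\big]
\ge\Delta RK\,\frac{H-1}2\Big(\frac18-\PP_{g_i'}(B_i)\Big).
\]
Average over $i$ and use $H-1\ge H/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose
\[
\rho=\frac1{\min\{\lambda,H\}},\qquad
\Delta=\frac1{32H}\min\bigg\{1,\ \sqrt{\frac{\lambda D}{\rho K}}\bigg\}.
\]
These values satisfy \eqref{eq:params}. The size bounds and the first claim follow from
the construction and Lemmas~\ref{lem:cover} and~\ref{lem:surprise}.

For the second claim, compare $\M[\gsig_i]$ with $\M[0]$. They differ only at the states
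of the cube. There, bounding the KL divergence by the $\chi^2$ divergence gives
\[
\KL\big(P_{\gsig_i}(\cdot|x,a)\,\big\|\,P_0(\cdot|x,a)\big)
\le\frac{2\Delta^2\eta^2}{p(x)}=\frac{16H\Delta^2}\lambda.
\]
By Lemma~\ref{lem:states}, the expected number of transitions from the cube is at most
$\rho T/2$. The chain rule yields
\[
\KL(\PP_{\gsig_i}\|\PP_0)\le8KH^2\Delta^2\rho/\lambda\le D/128.
\]
The Donsker--Varadhan inequality states that
$\E_{\mathbb Q}[Y]\le\KL(\mathbb Q\|\PP)+\ln\E_\PP[e^Y]$ for bounded $Y$. With
$Y=\ln(A/T)\one_{B_i}$, it gives
\[
\ln(A/T)\,\PP_{\gsig_i}(B_i)\le\frac D{128}+\ln\Big(1+\frac AT\,\PP_0(B_i)\Big).
\]
Average over $i$. By Jensen's inequality and \eqref{eq:count}, the average of the last
term is at most $\ln2\le D/100$. Using \eqref{eq:couple} and \eqref{eq:many}, we obtain
\[
\frac1A\sum_{i\in\A}\PP_{g_i}(B_i)\le\frac{D/128+D/100}{0.3D}<\frac1{16}.
\]
By Lemma~\ref{lem:miss}, some $i$ satisfies
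\[
\E_{g_i}[\Reg(K)]\ge\frac{\Delta RT}{64}
=\frac R{2048}\min\Big\{K,\ \sqrt{\lambda\min\{\lambda,H\}KD}\Big\}.
\]
Since $\lambda\min\{\lambda,H\}\ge L\min\{L,H\}/144$ and $12\cdot2048\le2^{15}$, the
theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:mis}}\label{app:mis}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
The first part is \eqref{eq:final}, which was proved for every $\zeta\ge0$.

For the second part, use the construction of Appendix~\ref{app:lower} with
\[
\rho=\frac12,\qquad\text{so that }\eta=\sqrt{24/L},\qquad\text{and}\qquad
\Delta=\min\Big\{\frac1{32H},\ \frac\zeta{\eta R}\Big\}.
\]
Define $\F$ as there, but take the family $\{\M[\gact_i]:i\in\A\}$, in which the signal
on the cube is absent. Lemmas~\ref{lem:cover} and~\ref{lem:surprise} still apply. For
every $V:\S\to[0,R]$, the member $r+P_{g_i}V$ of $\F$ satisfies
\[
\big\|(r+P_{g_i}V)-(r+P_{\gact_i}V)\big\|_\infty
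=\Delta\eta\,|V(\oplus)-V(\ominus)|\le\Delta\eta R\le\zeta.
\]
By \eqref{eq:couple}, \eqref{eq:count} and \eqref{eq:many},
\[
\frac1A\sum_{i\in\A}\PP_{\gact_i}(B_i)\le\frac TA\le e^{-0.3D}\le\frac1{16}.
\]
By Lemma~\ref{lem:miss}, the expected regret on some MDP of the family is at least
\[
\frac{\Delta RT}{64}
=\min\bigg\{\frac{RK}{2048},\ \frac{\sqrt L\,\zeta T}{64\sqrt{24}}\bigg\}
\ge2^{-15}\min\big\{RK,\ \sqrt L\,\zeta T\big\}.\qedhere
\]
\end{proof}

\end{document}
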